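\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bff}{\mathbf{f}}

\title{Inverse Probability Weighting and the Worst-Case Price\\ of a Single Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Probability Weighting (IPW) lets a generalised posterior combine an unbiased sample of size $m$ with a biased sample of size $n\ge m$. We ask whether an ordinary posterior could do as well, given a free choice among the priors on the true model that do not depend on the sample sizes. In general it cannot. We construct a model with a logistic density ratio in which the IPW posterior contracts uniformly at rate $m^{-1/2}$, while every such prior has worst-case error at least of order $\sqrt{\log m/m}$, at almost all pairs $(m,n)$ in a prescribed sequence of dyadic ranges. Conversely, in any dominated model, any prior can be changed by an arbitrarily small amount so that its posterior matches any given method run on a fraction of order $1/\log n$ of the data, up to a factor of two, uniformly over the model and at all sample sizes. In totally bounded models $\log n$ improves to $\log m+\log\log n$. With several biased samples, the worst-case price over totally bounded models is governed by the largest number of mutually incomparable vectors of sample sizes. Two elementary examples, one with many sources and one with $n/m$ unbounded, show that every prior can fail to be uniformly consistent where IPW succeeds.
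\end{abstract}

\noindent\textbf{Keywords:} Generalised Bayes, Inverse Probability Weighting, cutting feedback, posterior contraction.

\section{Introduction}

In this article, we determine how much can be gained by leaving Bayes' rule in order to correct selection bias. The setting is that of \citet{thomas}. A large sample comes from a biased source distribution $G$, and a small sample comes from the target distribution $Q$. A classifier estimates the density ratio, and the estimated ratios are used as fixed powers on the likelihood contributions of the source data. The case for this post-Bayesian procedure rests on the view that it solves problems which ordinary Bayesian inference cannot. Examples in which a particular prior performs badly do not establish that view, because a better prior may exist.

We therefore let the Bayesian choose any prior on the true model, with full knowledge of the parameter of interest and of the competing method. The same prior must be used whatever the sample sizes, so that the analysis can be continued when either sample grows. Theorem~\ref{thm:lower} gives a model in which every such prior loses a factor $\log m$ in effective sample size to IPW. Theorem~\ref{thm:upper} shows that in every dominated model, and for every parameter, some prior loses at most a factor of order $\log n$. If the model is totally bounded, the factor is at most of order $\log m+\log\log n$. The worst-case price is thus of exact order $\log m$ when $n$ is polynomial in $m$, and for totally bounded models when $n\le e^m$.

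The loss arises because two pairs of sample sizes need not be comparable: one may have more target data and the other more source data. Theorem~\ref{thm:width} shows that the worst-case price is the logarithm of the number of mutually incomparable designs that the prior must serve. With many sources this number is exponentially large, and uniform consistency can be lost.

\section{Background}

IPW goes back to \citet{ht}. Weighted likelihoods have entered Bayesian analysis through survey pseudo-posteriors \citep{savitsky}, the Bayesian bootstrap \citep{saarela} and loss-based updating \citep{bissiri}. Estimating the weights first and then holding them fixed is an instance of cutting feedback \citep{plummer,frazier}, a practice usually defended as protection against misspecification. Recent work also studies the efficiency gained from a massive auxiliary sample \citep{chen}, and coherent Bayesian inference under parametric models for the weights \citep{morikawa}.

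The objection that such weighting is not Bayesian \citep{rhw} draws on \citet{robinsritov}. They showed that methods which ignore known selection probabilities can fail to be uniformly consistent, and this covers Bayes' rule with a prior that does not depend on those probabilities. In their example, priors which do depend on them can reproduce the Horvitz--Thompson estimator \citep{harmeling,ritov}. \citet{ritov} give further failures of intuitive priors. They also show that a uniformly root-$n$ consistent estimator forces root-$n$ posterior consistency at prior-almost every parameter, and that a combined loss function can in principle yield priors with good local and global rates. Our lower bounds concern a single parameter fixed in advance, a correct model, and all priors on it.

General posterior contraction theorems rely on testing and prior mass conditions \citep{ggv,kleijn}. For arbitrary losses, \citet{hoffmann} construct sieve priors that depend on the sample size, under conditions on the experiment. The closest result of unrestricted scope is due to \citet{ryabko}: on a finite alphabet, any sequential predictor is matched by a discrete Bayesian mixture up to $O(\log n)$ in cumulative logarithmic loss. That result concerns prediction along a single sequence, and it does not locate the posterior of a parameter.

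Our proofs borrow several ideas. Covering a given measure by a mixture from the model underlies both Ryabko's greedy construction and the reverse information projection \citep{li,safe}. \citet{muller} use a fixed point to obtain priors with frequentist coverage in one given experiment. We also use majority voting over blocks \citep{nemirovsky} and the limited independence of random polynomials \citep{joffe}. The new steps are a covering that serves a whole chain of designs for the cost of one, and a counting argument showing that incomparable designs cannot share this cost.

Section~\ref{sec:methods} formulates the comparison and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:results} presents two examples, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} close the article. Full proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Samples, States and Designs}

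There are $k+1$ independent i.i.d.\ samples, with $k\ge1$. Sample $0$ comes from the target population and samples $1,\dots,k$ come from source populations. As with registries and clinical studies, different samples may record different variables. A \emph{design} is a vector $\bn=(n_0,\dots,n_k)$ of nonnegative sample sizes, and $D_\bn$ denotes the corresponding data. We write $m=n_0$ and $n=n_1+\dots+n_k$. Designs are compared, scaled and rounded coordinatewise.

A \emph{state} $\omega$ specifies all the distributions, and the \emph{model} $\Omega$ is the measurable space of possible states. The parameter of interest is a measurable function $\theta^\star(\omega)$ with values in a separable metric space $(\Theta,\rho)$. The Kullback--Leibler projection of $Q$ onto a working family is one example.

\begin{assump}[Domination]\label{A:dom}
An observation in sample $i$ has a density $p_{\omega,i}(x)$, jointly measurable in $(\omega,x)$, with respect to a $\sigma$-finite measure that does not depend on $\omega$.
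\end{assump}

\begin{assump}[Total boundedness]\label{A:tb}
For each $i$, the set $\{p_{\omega,i}:\omega\in\Omega\}$ is totally bounded in $L^1$.
\end{assump}

Assumption~\ref{A:dom} holds throughout. Assumption~\ref{A:tb} is used only where stated.

\subsection{Generalised and Ordinary Posteriors}

A \emph{method} $K$ assigns to each design and data set a probability distribution $K(\cdot\mid D_\bn)$ on $\Theta$, measurably in the data. This includes IPW posteriors, cut posteriors and point estimators. Its error at radius $r$ is
\[
\Err(K,\bn,r)=\sup_{\omega\in\Omega}\E_\omega\,K\big(\{\theta:\rho(\theta,\theta^\star(\omega))>r\}\mid D_\bn\big).
\]
A nonincreasing function $r(\bn)\in[0,\infty]$ is \emph{attainable} if some method has $\Err(K,\bn,r(\bn))\le1/4$ at every design.

A \emph{prior} $\Pi$ is a probability measure on $\Omega$ that does not depend on the design. Bayes' rule with the true likelihood gives a posterior for $\theta^\star$, whose error we denote by $\Err(\Pi,\bn,r)$. Where the marginal likelihood is zero, the posterior is undefined and we count all its mass as misplaced.

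\subsection{IPW with a Saturated Classifier}\label{sec:ipw}

Suppose that every sample records a binary variable $A$, and that $\theta^\star=Q(A=1)$. Let $\hat q$ and $\hat g$ be the empirical distributions of $A$ in the target sample and in the pooled source samples. Logistic regression of sample membership on $A$ gives the source observations the weights $w_i=\hat q(A_i)/\hat g(A_i)$. Take a Bernoulli working likelihood and a uniform prior. If both values of $A$ occur in the source data, the IPW posterior is
\[
\pi_n(\theta)\propto\prod_{i=1}^n\{\theta^{A_i}(1-\theta)^{1-A_i}\}^{w_i}=\theta^{n\hat q(1)}(1-\theta)^{n\hat q(0)}.
\]
This Beta distribution has mean squared distance at most $1/(4n)+(n+2)^{-2}\le3/(8n)$ from $\hat q(1)$, and $\hat q(1)$ has variance at most $1/(4m)$. For $n\ge m\ge1$ and $c>0$, Markov's inequality gives
\begin{equation}\label{eq:ipw}
\Err(\mathrm{IPW},\bn,c/\sqrt m)\le\frac{5}{4c^2}+\sup_\omega\Pp_\omega(\text{$A$ is constant in the source data}).
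\end{equation}
The estimator $\hat q(1)$ also shows that $r(\bn)=m^{-1/2}$ is attainable in any such model.

\section{Theoretical Properties}\label{sec:theory}

We begin with one source sample, which may be larger than the target sample by any prescribed amount.

\begin{thm}[No prior attains the IPW rate]\label{thm:lower}
There is an absolute constant $j_0$ with the following property. Let $M_j=2^j$, and let $N_j\ge2M_j$ be any powers of two. There is a countable model with $k=1$ and $\theta^\star=Q(A=1)$, in which $dQ/dG$ is a function of the binary variable $A$ with values in $[1/2,3/2]$, such that:
\begin{enumerate}
\item For all $n\ge m\ge1$ and $c>0$, $\Err(\mathrm{IPW},(m,n),c/\sqrt m)\le5/(4c^2)+2^{1-n}$.
\item For every prior $\Pi$ and every $j\ge j_0$,
\[
\Err\Big(\Pi,(m,n),\frac1{40}\sqrt{\frac{\log m}{m}}\Big)>\frac14
\]
at all but a fraction $9M_j^{-0.09}$ of the integer pairs $(m,n)\in(M_j,2M_j]\times(N_j,2N_j]$.
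\end{enumerate}
\end{thm}

\noindent\emph{Proof sketch.} One state has a parameter value slightly different from that of many families of states. Each family imitates that state up to its own pair of sample sizes, and these pairs are incomparable. To be accurate at one such pair, the prior must give substantial mass to the corresponding family. At a smaller design the masses of all the families add up, and together they outweigh the evidence in the target sample.

See Appendix~\ref{app:lower} for the full proof.

\medskip
For the converse, let $i^*$ index a largest coordinate of $\bn$, and define
\begin{align*}
L_0(\bn)&=\sum_{i\ne i^*}\log(n_i+2),\\
L_1(\bn)&=L_0(\bn)+\log(n_{i^*}+2),\\
L_2(\bn)&=L_0(\bn)+\log\big(\lceil\log_2(n_{i^*}+1)\rceil+2\big).
\end{align*}
For one source and $n\ge m\ge3$, these have orders $\log m$, $\log n$ and $\log m+\log\log n$.

\begin{thm}[One prior for all sample sizes]\label{thm:upper}
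Let $r$ be attainable, let $\Pi_0$ be any prior, and let $0<\varepsilon<1$. Under Assumption~\ref{A:dom} there is a prior $\Pi\ge(1-\varepsilon)\Pi_0$ such that, at every design $\bn$,
\[
\Err\Big(\Pi,\ \bn,\ 2r\Big(\Big\lfloor\frac{\bn}{128\{L(\bn)+\log(1/\varepsilon)\}}\Big\rfloor\Big)\Big)\le e^{-L(\bn)},
\]
with $L=L_1$. If Assumption~\ref{A:tb} also holds, one may take $L=L_2$.
\end{thm}

\noindent\emph{Proof sketch.} Voting over blocks of data turns the given method into confidence sets with very small error probabilities. The part of the marginal likelihood that comes from states outside a confidence set then has small total mass. We add a little prior mass, chosen to outweigh that part under every state. The added mass must be outweighed in turn where it falls outside the confidence sets, and a potential function shows that this process converges. Under Assumption~\ref{A:tb}, a backward recursion and a fixed point treat a whole dyadic range of the largest sample size at once.

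See Appendix~\ref{app:upper} for the full proof.

\begin{remark}[Scope]
The first part of Theorem~\ref{thm:upper} has no entropy, smoothness, prior mass or overlap condition, and the parameter may be infinite dimensional. Whenever an IPW or cut posterior contracts uniformly at a polynomial rate in a dominated model, an ordinary posterior does so up to logarithms of the sample sizes. Its prior can be taken within $\varepsilon$ of the analyst's own in total variation. The added mass depends on the model, including any known selection probabilities, so there is no conflict with \citet{robinsritov}.
\end{remark}

The \emph{width} of a finite set of designs is the size of its largest subset in which no two designs are comparable.

\begin{thm}[The price is the logarithm of the width]\label{thm:width}
Let $\mathcal D$ be a finite set of designs of width $W\ge32$. Suppose that it has a least element $\bz$, with target sample size $M\ge1$, and that all its target sample sizes are at most $2M$.
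\begin{enumerate}
\item Under Assumptions~\ref{A:dom} and~\ref{A:tb}, for every attainable $r$ there is a prior with
\[
\max_{\bn\in\mathcal D}\Err\Big(\Pi,\bn,2r\Big(\Big\lfloor\frac{\bz}{25\log W}\Big\rfloor\Big)\Big)\le\frac14.
\]
\item There is a finite model of the kind in Section~\ref{sec:ipw}, so that $m^{-1/2}$ is attainable, in which every prior has
\[
\max_{\bn\in\mathcal D}\Err\Big(\Pi,\bn,\min\Big\{\frac14,\frac1{14}\sqrt{\frac{\log W}{M}}\Big\}\Big)>\frac14.
\]
\end{enumerate}
If $\mathcal D=\{\bn:\bN\le\bn\le2\bN\}$ and all $N_i\ge4$, then $L_0(\bN)/2\le\log W\le L_0(\bN)$.
\end{thm}

\noindent\emph{Proof sketch.} Dilworth's theorem splits $\mathcal D$ into $W$ chains, and each chain needs one covering. For the lower bound, the construction behind Theorem~\ref{thm:lower} is applied to $W$ incomparable designs.

See Appendix~\ref{app:width} for the full proof.

\begin{remark}[Every sample but the largest costs its logarithm]
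The last assertion shows that the term $L_0$ in Theorem~\ref{thm:upper} has the right order, for any number of sources, even among finite models.
\end{remark}

\section{Results}\label{sec:results}

The models used above are built to be as unfavourable as possible. We now give two elementary models in which every prior fails to be uniformly consistent. In both, all samples record the same single variable. The proofs are in Appendix~\ref{app:examples}.

\subsection{Many Small Registries}

The variable is binary, and $\theta^\star$ is its prevalence in the target population. Either $\theta^\star=0.5$ and all $k$ registries are unbiased, or $\theta^\star=0.6$ and each registry separately is unbiased or has prevalence $0.1$. This gives $2^k+1$ states. Let $\mathcal D_m$ consist of the designs with $m$ target observations, at most two observations from each registry, and $n\ge m$.

\begin{prop}[Inconsistency with many sources]\label{prop:many}
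There is a constant $C$ such that
\[
\inf_{k\ge Cm}\ \inf_\Pi\ \max_{\bn\in\mathcal D_m}\Err(\Pi,\bn,0.05)\longrightarrow1\qquad\text{as }m\to\infty.
\]
\end{prop}

The IPW posterior contracts at rate $m^{-1/2}$ throughout $\mathcal D_m$, since the last term in \eqref{eq:ipw} is at most $2(0.9)^m$. The number of registries matters here. If $k=o(m)$ and each contributes at most two observations, then $L_1=o(m)$, and Theorem~\ref{thm:upper} supplies priors whose error at radius $0.05$ tends to zero.

\subsection{Piecewise Constant Selection}

Let $k=1$, and let the target density on $[0,1]$ be $q(x)\propto e^{\theta^\star x}$ with $\theta^\star\in[0,1]$. The source density is $g\propto qe^{-h}$, where $h$ is any step function with finitely many steps. This describes selection by unknown age bands. Write $\Err_B$ for the error when the supremum over true states is restricted to $\|h\|_\infty\le B$. For IPW we use a uniform prior on $[0,1]$, with weights equal to the ratio of target to source frequencies in $\lceil\sqrt m\rceil$ equal bins.

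\begin{prop}[Inconsistency with one very large source]\label{prop:step}
For every prior $\Pi$ there is $B<\infty$ such that $\Err_B(\Pi,(m,n),1/3)\to1$ as $n\to\infty$, for each fixed $m$. In contrast, for every $B$ and every sequence $c_m\to\infty$,
\[
\sup_{n\ge m}\Err_B(\mathrm{IPW},(m,n),c_m/\sqrt m)\longrightarrow0\qquad\text{as }m\to\infty.
\]
\end{prop}

Here the source distribution identifies $\theta^\star$, so every posterior eventually becomes certain on the strength of the source data. Fine steps can imitate any slope, so that certainty is not uniformly justified.

\section{Discussion}\label{sec:discussion}

Cutting feedback can be necessary for uniform accuracy even when nothing is misspecified. In our examples the IPW posterior has the same rate as an analysis of the target sample alone. Its advantage over Bayes' rule is that the source data cannot override the target data.

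The lower bounds are worst-case statements, and the unfavourable state may depend on the design. They also require the prior to be supported on the model. An analyst can escape them by giving mass to states known to be impossible, chosen so that the source likelihood cancels. That is another way of cutting feedback. Some restriction on the support is needed for the question to have content, because an update with a freely chosen false likelihood is already a generalised posterior.

Theorem~\ref{thm:upper} is an existence result about contraction. It gives no practical algorithm, and it does not address efficiency constants or the coverage of credible sets at conventional levels. We have not determined the best dependence on the largest sample size. In particular, we do not know whether $L_2$ suffices without Assumption~\ref{A:tb}. With one source, this affects the order of the price only when $n$ exceeds every power of $m$.

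\section{Conclusion}\label{sec:conclusion}

There are selection problems in which an IPW posterior is uniformly more accurate than the posterior of every fixed prior on the true model. With one source of polynomial size and a dominated model, the largest possible advantage is a factor of order $\log m$ in sample size. With many sources, or one source of unrestricted size, it can decide whether uniform consistency is possible at all.

\appendix

\section{Setup and Notation for Theorem Proofs}

Write $p^\bn_\omega$ for the density of $D_\bn$. For a finite measure $\Gamma$ on $\Omega$, write $|\Gamma|$ for its mass and $p^\bn_\Gamma=\int p^\bn_\omega\,\Gamma(d\omega)$. The unit mass at $\omega$ is $e_\omega$. Integrals with no stated measure are over the data. When $\bz\le\bn$, the data $D_\bz$ consist of the first observations of each sample in $D_\bn$. A \emph{chain} is a totally ordered set of designs, and an \emph{antichain} is a set of pairwise incomparable designs.

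We use three classical results.
\begin{itemize}
\item A dominated family of probability measures has a countable subfamily with the same common null sets \citep{halmos}.
\item A continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point (Schauder's theorem).
\item A finite partially ordered set of width $W$ is a union of $W$ chains \citep{dilworth}.
\end{itemize}

\section{Incomparable designs: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

A unit consists of $A$ and auxiliary pairs $(U_0,V_0),\dots,(U_k,V_k)$, and these $k+2$ components are independent. Sample $i$ records $(A,U_i,V_i)$. We take $Q(A=1)=\theta^\star$, while $A$ has probability $1/2$ in every source. Each auxiliary pair has the same law in all populations. The density ratio therefore depends only on $A$.

Fix a finite antichain $\mathcal A$ whose target sizes are at most $2M$, and numbers $1/4\le t<t+\Delta\le3/4$. Choose a prime
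\[
s\ge4\Big(|\mathcal A|+\max_{\ba\in\mathcal A}\sum_ia_i^2\Big),
\]
and identify the field $\F_s$ with $\{0,\dots,s-1\}$. The \emph{component} determined by $(\mathcal A,t,\Delta)$ consists of the following states.
\begin{itemize}
\item The \emph{centre} $\circ$ has $\theta^\star=t$, and each auxiliary pair is uniform on $\F_s^2$.
\item For $\ba\in\mathcal A$ and polynomials $\bff=(f_0,\dots,f_k)$ over $\F_s$ with $\deg f_i<a_i$, the state $(\ba,\bff)$ has $\theta^\star=t+\Delta$, each $U_i$ uniform, and $V_i=f_i(U_i)$. There are $s^{a_i}$ choices of $f_i$, including zero.
\end{itemize}

\begin{lem}\label{lem:count}
Let a model contain this component, and let the parameters of all its other states be at distance at least $\Delta$ from both $t$ and $t+\Delta$. Fix a prior, and call a design $\bn$ \emph{good} if $\Err(\Pi,\bn,\Delta/2)\le1/4$. Let $\bz$ be good. Let $\mathcal A'$ be the set of $\ba\in\mathcal A$ for which some good $\bn$ satisfies $\bz\le\bn\le\ba$, and $\bn\not\le\ba'$ for every other $\ba'\in\mathcal A$. Then $|\mathcal A'|\le4e^{24M\Delta^2}$.
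\end{lem}

\begin{proof}
Since $\bz$ is good, $\Pi(\circ)>0$. Let $\ell$ be the likelihood ratio of $t+\Delta$ to $t$ based on the target values of $A$. Put $H=e^{12M\Delta^2}$. For $m\le2M$,
\[
\E_{t+\Delta}\ell=\Big\{1+\frac{\Delta^2}{t(1-t)}\Big\}^m\le H,\qquad\text{and likewise}\qquad\E_t\ell^{-1}\le H.
\]
Define the following functions of the auxiliary data:
\[
R^\bn_\ba=\sum_{\bff}\frac{\Pi(\ba,\bff)}{\Pi(\circ)}\,s^{n_0+\dots+n_k}\,\mathbf 1\{\bff\text{ fits all the auxiliary pairs in }D_\bn\},\qquad R^\bn=\sum_{\ba\in\mathcal A}R^\bn_\ba.
\]
The posterior odds of $t+\Delta$ against $t$ are $\ell R^\bn$. Each $R^\bn_\ba$ is a weighted sum of likelihood ratios with respect to the centre, so $\E_\circ(R^\bn_\ba\mid D_\bz)=R^\bz_\ba$ whenever $\bz\le\bn$.

Take $\ba\in\mathcal A'$ and its design $\bn$. The posterior probability of $t+\Delta$ is at most $\min(1,\ell R^\bn)$. Since $\bn$ is good, integrating out the values of $A$ by Jensen's inequality gives
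\[
\E_{(\ba,\bff)}\min(1,HR^\bn)\ge3/4\qquad\text{for every }\bff.
\]
Average this over uniformly distributed $\bff$. By interpolation, a uniform polynomial of degree below $a_i$ takes independent uniform values at any $n_i\le a_i$ distinct points. The averaged law of the auxiliary data therefore agrees with its law under the centre, except when two values of $U_i$ coincide within a sample. That event has probability at most $\sum_ia_i^2/s$.

Each $\ba'\ne\ba$ in $\mathcal A$ has a coordinate with $a_i'<n_i$. Under the centre, the probability that some polynomial of degree below $a'_i$ fits sample $i$ is at most $s^{a'_i-n_i}\le1/s$. Hence $R^\bn=R^\bn_\ba$ except with probability at most $|\mathcal A|/s$. By the choice of $s$, we obtain $\E_\circ\min(1,HR^\bn_\ba)\ge1/2$. Conditional Jensen's inequality transfers this to $\bz$:
\[
\E_\circ\xi_\ba\ge1/2,\qquad\xi_\ba:=\min(1,HR^\bz_\ba).
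\]

At $\bz$, the posterior probability of the centre is at most $\min\{1,1/(\ell R^\bz)\}$. Since $\bz$ is good,
\[
\E_\circ\zeta\ge3/4,\qquad\zeta:=\min(1,H/R^\bz).
\]
Now $\zeta\xi_\ba\ge\zeta+\xi_\ba-1$, so $\E_\circ\zeta\xi_\ba\ge1/4$ for each $\ba\in\mathcal A'$. On the other hand, $\sum_{\ba\in\mathcal A'}\zeta\xi_\ba\le\zeta HR^\bz\le H^2$. Thus $|\mathcal A'|\le4H^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We place one component on each antidiagonal of each range of sample sizes, and then count the good designs.

\textbf{(i) The model.} At scale $j$, write $M=M_j$, $N=N_j$, $J=2^{\lfloor j/4\rfloor}$ and $\Delta=\frac1{20}\sqrt{\log M/M}$. Divide $(M,2M]\times(N,2N]$ into $J^2$ equal cells. Cell $(u,v)\in\{1,\dots,J\}^2$ has upper corner
\[
\ba(u,v)=(M+uM/J,\ N+vN/J).
\]
For $d=2,\dots,2J$, take a component with antichain $\mathcal A_d=\{\ba(u,v):u+v=d\}$ and gap $\Delta$.

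These components need $4J-2$ parameter values. They fit in an interval of length $4J\Delta$, at distance at least $\Delta$ from each other and from its endpoints. The lengths are summable over $j$. For a suitable $j_0$, the intervals for all $j\ge j_0$ can therefore be placed disjointly in $[1/4,3/4]$. The model is the union of all these components. Part 1 follows from \eqref{eq:ipw}.

\textbf{(ii) Good cells above a good cell.} Fix a prior and a scale, and call a cell good if it contains a good design. A design in cell $(u,v)$ lies below $\ba(u',v')$ exactly when $u\le u'$ and $v\le v'$. Its own corner is thus the only element of $\mathcal A_{u+v}$ above it.

Let $\bz$ be a good design in cell $(u_0,v_0)$. By Lemma~\ref{lem:count}, each antidiagonal has at most $4e^{24M\Delta^2}=4M^{0.06}$ good cells with $u>u_0$ and $v>v_0$. Including the row and column of $(u_0,v_0)$, the number of good cells with $u\ge u_0$ and $v\ge v_0$ is at most
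\[
8JM^{0.06}+2J\le\tau^2,\qquad\tau:=(10JM^{0.06})^{1/2}.
\]

\textbf{(iii) Counting.} Starting from the good cells, repeatedly delete any nonempty row or column with at most $\tau$ remaining cells. This deletes at most $2J\tau$ cells. Suppose that some cells survive, and take the lowest one in the leftmost surviving column. That column meets more than $\tau$ surviving rows, each with more than $\tau$ cells. All these cells lie weakly above and to the right of the chosen one, contradicting (ii).

Hence the fraction of good cells is at most $2\tau/J\le9M^{-0.09}$, using $J\ge M^{1/4}/2$. Finally, $\Delta/2\ge\frac1{40}\sqrt{\log m/m}$ for $m\ge M\ge3$. This proves part 2.
\end{proof}

\section{Repairing a prior: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lem}[Confidence sets]\label{lem:vote}
Let $r$ be attainable, let $\bz$ be a design and let $B\ge1$ be an integer. There is a set $S\subset\Omega$ depending on $D_\bz$, with jointly measurable indicator, such that $\Pp_\omega(\omega\notin S)\le e^{-B/8}$ for all $\omega$, and $\theta^\star(S)$ has diameter at most $2r(\lfloor\bz/B\rfloor)$.
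\end{lem}

\begin{proof}
Apply the method attaining $r$ to $B$ disjoint blocks of design $\lfloor\bz/B\rfloor$. Let $u_b(\omega)$ be the mass that its output on block $b$ puts outside the closed ball of radius $r(\lfloor\bz/B\rfloor)$ about $\theta^\star(\omega)$. Set $S=\{\omega:\sum_bu_b(\omega)<B/2\}$. Under $\omega$, the $u_b(\omega)$ are independent, lie in $[0,1]$ and have means at most $1/4$. Hoeffding's inequality gives the first claim. If $\omega,\omega'\in S$, then $u_b(\omega)+u_b(\omega')<1$ for some $b$, so their balls intersect.
\end{proof}

Let $\mathcal C$ be a countable family of finite chains. For each $C\in\mathcal C$, let $S_C$ be a set as in Lemma~\ref{lem:vote} that depends only on the data at the least design of $C$, with $\sup_\omega\Pp_\omega(\omega\notin S_C)\le\alpha_C$. Let $0<\delta_C<1$, and for $\bn\in C$ define
\[
b^\bn_C(\Gamma)=\frac1{\delta_C}\int\mathbf 1\{\omega\notin S_C\}\,p^\bn_\omega\,\Gamma(d\omega).
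\]
This is linear in $\Gamma$, and $\int b^\bn_C(\Gamma)\le|\Gamma|\alpha_C/\delta_C$. Wherever $b^\bn_C(\Gamma)\le p^\bn_\Gamma$ and $0<p^\bn_\Gamma<\infty$, the posterior from $\Gamma/|\Gamma|$ gives $S_C$ mass at least $1-\delta_C$.

\begin{lem}[Repair]\label{lem:repair}
Suppose that $\sum_C\alpha_C/\delta_C^2\le\eta\le1/4$. Suppose also that either every chain is a single design, or Assumption~\ref{A:tb} holds. For every prior $\Pi_1$ there is a discrete measure $\Lambda$ with $|\Lambda|\le4\eta$ such that $\Gamma=\Pi_1+\Lambda$ satisfies
\[
\Pp_\omega\{b^\bn_C(\Gamma)>p^\bn_\Gamma\}\le2\delta_C\qquad\text{for all }\omega\in\Omega,\ C\in\mathcal C,\ \bn\in C.
\]
\end{lem}

\begin{proof}
Both cases use the following facts. For an integrable function $u$, a density $p$ and $t>0$,
\begin{equation}\label{eq:gain}
(u-tp)_+=u_+-\min(tp,u_+),\qquad\lim_{t\downarrow0}\frac1t\int\min(tp,u_+)=\int p\,\mathbf 1\{u>0\}.
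\end{equation}

\textbf{(i) Single designs.} For $C=\{\bn\}$, put $u_C(\Gamma)=b^\bn_C(\Gamma)-p^\bn_\Gamma$. Define the potential
\[
\Phi(\Gamma)=\sum_C\frac1{\delta_C}\int u_C(\Gamma)_+,
\]
so that $0\le\Phi(\Pi_1)\le\eta$. Say that a move $(C,\omega,t)$, of size $t>0$, is \emph{available} at $\Gamma$ if
\begin{equation}\label{eq:move}
\int\min\{tp^\bn_\omega,\,u_C(\Gamma)_+\}\ge\delta_Ct.
\end{equation}
The move replaces $\Gamma$ by $\Gamma+te_\omega$. The resulting increases in all the functions $b$ raise $\Phi$ by at most $\eta t$. By \eqref{eq:gain} and \eqref{eq:move}, the increase in $p^\bn_\Gamma$ lowers it by at least $t$. Thus
\[
\Phi(\Gamma+te_\omega)\le\Phi(\Gamma)-(1-\eta)t.
\]
In particular, the sizes of available moves are bounded.

Start from $\Pi_1$. While a move is available, make one whose size is at least half the supremum of the available sizes. The sizes sum to at most $\eta/(1-\eta)\le4\eta$, so the measures converge in total variation to some $\Gamma$.

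Suppose that $\Pp_\omega\{u_C(\Gamma)>0\}>\delta_C$ for some $C$ and $\omega$. By \eqref{eq:gain}, inequality \eqref{eq:move} holds strictly at $\Gamma$ for some $t>0$. The process therefore did not stop after finitely many moves. The map $\Gamma\mapsto u_C(\Gamma)$ is continuous from total variation to $L^1$, so the same move was available at all sufficiently late steps. All those steps had size at least $t/2$, which contradicts summability.

\textbf{(ii) Covering one chain.} Now let Assumption~\ref{A:tb} hold. Fix $C=\{\bn^1\le\dots\le\bn^T\}$, and write $\alpha=\alpha_C$ and $\delta=\delta_C$. Choose a finite set $F_C\subset\Omega$ such that, under every state, the law of $D_{\bn^T}$ is within $\delta$ in total variation of its law under some member of $F_C$.

Fix a measure $\Gamma$ with $|\Gamma|\le2$. For a measure $\nu$ on $F_C$, put
\[
\Psi_l(\nu)=\int\big(b_C^{\bn^l}(\Gamma)-p_\nu^{\bn^l}\big)_+,\qquad l=1,\dots,T.
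\]
Since $S_C$ depends only on $D_{\bn^1}$, both functions at level $l-1$ are marginals of those at level $l$. It follows that
\begin{equation}\label{eq:mono}
\Psi_{l-1}(\nu)\le\Psi_l(\nu).
\end{equation}
Set $\nu_{T+1}=0$. For $l=T,\dots,1$, set $\nu_l=\nu_{l+1}+\lambda_l$, where $\lambda_l$ minimises
\begin{equation}\label{eq:obj}
\Psi_l(\nu_{l+1}+\lambda)+\frac\delta2|\lambda|+\frac\delta4\sum_{\omega\in F_C}\lambda(\omega)^2
\end{equation}
over $\lambda\in[0,\infty)^{F_C}$. The objective is continuous and strongly convex, so the minimiser exists and is unique.

Comparison with $\lambda=0$ gives $\frac\delta2|\lambda_l|\le\Psi_l(\nu_{l+1})-\Psi_l(\nu_l)$. By \eqref{eq:mono}, the sum of these bounds is at most $\Psi_T(0)$. Hence
\begin{equation}\label{eq:mass}
|\nu_1|\le\frac2\delta\Psi_T(0)\le\frac{4\alpha}{\delta^2}\le1,
\end{equation}
whatever the length of the chain. At the minimiser, the right derivative of \eqref{eq:obj} in the direction $e_\omega$ is nonnegative. By \eqref{eq:gain}, for every $\omega\in F_C$,
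\begin{equation}\label{eq:foc}
\Pp_\omega\big\{b_C^{\bn^l}(\Gamma)>p^{\bn^l}_{\nu_l}\big\}\le\frac\delta2+\frac\delta2\lambda_l(\omega)\le\delta.
\end{equation}

Write $\mathcal T_C(\Gamma)=\nu_1$. If $\Gamma$ and $\nu_{l+1}$ converge in total variation, the objectives \eqref{eq:obj} converge uniformly in $\lambda$. By strong convexity their minimisers converge. Backward induction shows that $\mathcal T_C$ is continuous.

\textbf{(iii) The fixed point.} Let $\mathcal K$ be the set of families $(\Lambda_C)_{C\in\mathcal C}$ in which $\Lambda_C$ is a measure on $F_C$ of mass at most $4\alpha_C/\delta_C^2$. These bounds sum to at most $4\eta\le1$, so $\mathcal K$ is a compact convex subset of $\ell^1$. By \eqref{eq:mass}, the map
\[
(\Lambda_C)_C\longmapsto\Big(\mathcal T_C\Big(\Pi_1+\sum_{C'}\Lambda_{C'}\Big)\Big)_C
\]
sends $\mathcal K$ into itself. It is continuous, because each coordinate is continuous and the bounds are summable.

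Take a fixed point, and put $\Lambda=\sum_C\Lambda_C$ and $\Gamma=\Pi_1+\Lambda$. Then $\Gamma\ge\nu_l$ for every chain and every level. Thus \eqref{eq:foc} gives the required inequality with $\delta_C$ for states in $F_C$. The choice of $F_C$ extends it to all states with $2\delta_C$.
\end{proof}

Apply the Halmos--Savage result at each design, and let $\Pi_*$ be a prior giving positive mass to each of the countably many resulting states. Suppose that $\Pi_1$ dominates a positive multiple of $\Pi_*$. Then $0<p^\bn_\Gamma<\infty$ almost surely under every state. Outside an event of probability at most $\alpha_C+2\delta_C$, the true state is in $S_C$ and the posterior gives $S_C$ mass at least $1-\delta_C$. If $d_C$ bounds the diameter of $\theta^\star(S_C)$, the prior $\Pi=\Gamma/|\Gamma|$ therefore satisfies
\begin{equation}\label{eq:final}
\Err(\Pi,\bn,d_C)\le\alpha_C+3\delta_C\le4\delta_C\qquad(\bn\in C).
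\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\sigma=\sum_{j\ge0}(j+2)^{-2}<2/3$. In the general case, use all the singletons $C=\{\bn\}$, with $L_C=L_1(\bn)$. Then $\sum_Ce^{-2L_C}=\sigma^{k+1}\le1$.

Under Assumption~\ref{A:tb}, a chain is specified by an index $i$, the sizes $n_{i'}$ for $i'\ne i$, and an integer $j\ge0$. It consists of the designs with those sizes and $\lceil\log_2(n_i+1)\rceil=j$. Put
\[
L_C=\sum_{i'\ne i}\log(n_{i'}+2)+\log(j+2).
\]
Then $\sum_Ce^{-2L_C}=(k+1)\sigma^{k+1}\le1$.

In either case, every design $\bn$ belongs to a chain with $L_C=L(\bn)$, whose least element is at least $\bn/2$. Set
\[
\eta=\frac\varepsilon8,\qquad\delta_C=\frac{e^{-L_C}}4,\qquad\alpha_C=\frac{\varepsilon e^{-4L_C}}{128},\qquad B_C=\lceil8\log(1/\alpha_C)\rceil.
\]
Then $\sum_C\alpha_C/\delta_C^2\le\eta$. Since $L_C\ge2\log2$, we also have $2B_C\le128\{L_C+\log(1/\varepsilon)\}$.

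Obtain $S_C$ from Lemma~\ref{lem:vote}, with $B_C$ blocks at the least design of $C$. Apply Lemma~\ref{lem:repair} to $\Pi_1=(1-\varepsilon/2)\Pi_0+(\varepsilon/2)\Pi_*$. The resulting prior satisfies
\[
\Pi\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,\Pi_0\ge(1-\varepsilon)\Pi_0.
\]
The error bound follows from \eqref{eq:final} and the monotonicity of $r$.
\end{proof}

\section{The width of a set of designs: Proof of Theorem~\ref{thm:width}}\label{app:width}

\begin{proof}
For part 1, cover $\mathcal D$ by $W$ chains. For all of them use the same confidence set, built from $D_\bz$ with $B=\lceil8\log(1024W)\rceil\le25\log W$ blocks. Take $\alpha_C=1/(1024W)$ and $\delta_C=1/16$, so that $\sum_C\alpha_C/\delta_C^2=1/4$. Lemma~\ref{lem:repair} with $\Pi_1=\Pi_*$, followed by \eqref{eq:final}, gives the claim.

For part 2, let $\mathcal A\subset\mathcal D$ be an antichain of size $W$. The model is the single component with $t=1/4$ and $\Delta=\min\{\frac12,\frac17\sqrt{\log W/M}\}$. If every design in $\mathcal D$ were good, Lemma~\ref{lem:count} with $\bn=\ba$ would give $W\le4W^{24/49}$. This is false for $W\ge32$.

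For the last assertion, fixing all coordinates other than $i^*$ divides the box into $\prod_{i\ne i^*}(N_i+1)$ chains. Hence $\log W\le L_0(\bN)$. The level sets of $\sum_in_i$ divide the box into $1+\sum_iN_i$ antichains. Using $k+1\le2^k$ and $N_i\ge4$,
\[
W\ge\frac{\prod_i(N_i+1)}{1+\sum_iN_i}\ge\prod_{i\ne i^*}\frac{N_i+1}2\ge\prod_{i\ne i^*}\sqrt{N_i+2}.\qedhere
\]
\end{proof}

\section{The examples: Proofs of Propositions~\ref{prop:many} and~\ref{prop:step}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Code the observations as $\pm1$. Under the state $\omega_0$ with $\theta^\star=0.5$, all observations have mean zero. The other states have target mean $0.2$ and registry means $h\in\{0.2,-0.8\}^k$. Relative to $\omega_0$, an observation $x$ with mean $\mu$ has likelihood ratio $1+\mu x$.

Suppose first that the prior odds against $\omega_0$ are at least $e^{3m}$. Take a design with $n=m$. Whatever the data, the posterior odds against $\omega_0$ are at least $e^{3m}(0.8)^m(0.2)^m\ge e^m$. The error under $\omega_0$ tends to one.

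Otherwise, we choose the design and the true state at random. Let $\nu$ give probabilities $0.8$ and $0.2$ to the values $0.2$ and $-0.8$, so that it has mean $0$ and second moment $0.16$. Independently for each registry, take $n_i=2$ and $h_i=0.2$ with probability $\tau$, and otherwise take $n_i=1$ and $h_i\sim\nu$. Let $Y_i$ be the data from registry $i$, including their number. The $Y_i$ are i.i.d., and a single observation is uniform on $\{\pm1\}$. Write $\ell_\mu(Y)$ for the product of $1+\mu x$ over the observations in $Y$.

For a pair $(x,y)$ we have $\E xy=0.04$, so
\[
-\kappa:=\E\log(1+0.16xy)=\tfrac12\log(1-0.16^2)+0.02\log\tfrac{1.16}{0.84}\le-0.0128+0.0077<0.
\]
On pairs, define $f(x,y)=-\log(1+0.16xy)-\kappa$, and let $v(\mu)=\E(e^f\ell_\mu\mid\text{pair})$. Since $\int\ell_\mu(x,y)\,\nu(d\mu)=1+0.16xy$, we have $\int v\,d\nu=e^{-\kappa}$. The measure $\nu$ has two support points and mean zero. Hence, for some real $a$, $v(\mu)=e^{-\kappa}+a\mu$ at both points.

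On single observations, define $f(x)=-\tau ax$. Then $\E f(Y)=0$, and for both values of $\mu$,
\[
\E\,e^{f(Y)}\ell_\mu(Y)=(1-\tau)\{\cosh(\tau a)-\mu\sinh(\tau a)\}+\tau(e^{-\kappa}+a\mu)=1-\tau(1-e^{-\kappa})+O(\tau^2).
\]
Fix $\tau>0$ so that both expectations are at most $e^{-3c}$ for some $c>0$.

We may assume $\Pi(\omega_0)<1$. The Bayes factor against $\omega_0$ from the registries is
\[
Z=\sum_{h'}\Pi(h'\mid\omega\ne\omega_0)\prod_{i=1}^k\ell_{h'_i}(Y_i).
\]
The prior does not depend on the design, so $\E[Z\exp\{\sum_if(Y_i)\}]\le e^{-3ck}$. By Markov's inequality and the law of large numbers, $Z\le e^{-ck}$ with probability tending to one, uniformly in the prior. On this event, the posterior odds against $\omega_0$ are at most $e^{3m}(1.2)^me^{-ck}$. They tend to zero when $k\ge Cm$ with $C=\max(1,4/c)$.

The error therefore tends to one on average over the random design and state. Some choice does at least as badly as the average, and every possible design lies in $\mathcal D_m$.
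\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
The first part uses the martingale argument of \citet{doob}. For all sufficiently small $u>0$, we have $G(u,2u]/G(0,u]=e^{\theta^\star u}$. Hence $\theta^\star$ is almost surely a measurable function of the infinite source sequence. By martingale convergence, there is a state $(\theta_0,h_0)$ under which, for every $m$, the posterior probability of $\{|\theta^\star-\theta_0|\le0.1\}$ tends to one as $n\to\infty$. Indeed, $\Pi$-almost every state has this property.

Choose $\theta_1\in[0,1]$ with $|\theta_1-\theta_0|=1/2$, and set
\[
h_n(x)=h_0(x)+(\theta_1-\theta_0)\lfloor n^2x\rfloor/n^2,\qquad B=\|h_0\|_\infty+1/2.
\]
The source log densities of $(\theta_1,h_n)$ and $(\theta_0,h_0)$ differ by at most $n^{-2}$. Their target log densities differ by at most $1$. The likelihood ratio at design $(m,n)$ is thus at most $e^{m+1}$. It follows that the posterior also concentrates within $0.1$ of $\theta_0$ under $(\theta_1,h_n)$. This proves the first part.

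For the second part, let $J=\lceil\sqrt m\rceil$. Since $g\ge e^{-2B-1}$ and $n\ge m$, every bin contains a source observation with probability at least $1-J\exp(-e^{-2B-1}m/J)$, which tends to one. On that event the weights sum to $n$, and the weighted source mean $\bar x_w$ is within $1/J$ of the target sample mean.

Let $\varphi(\theta)=\log\int_0^1e^{\theta x}dx$, so that $\varphi''\ge c>0$ on $[0,1]$. The IPW posterior is proportional to $\exp[n\{\theta\bar x_w-\varphi(\theta)\}]$ on that interval. Its mode is within
\[
|\bar x_w-\varphi'(\theta^\star)|/c=O_{\Pp}(m^{-1/2})
\]
of $\theta^\star$, uniformly over the states and over $n\ge m$. By strong log-concavity, its mean squared distance from the mode is at most $1/(cn)$. Markov's inequality completes the proof.
\end{proof}

\end{document}
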